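\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Gb}{\bar G}
\newcommand{\Ne}{N_{\mathrm{eff}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lt}{\mathbb{L}_2}

\title{An Effective Sample Size approach to Survival Density Estimation under arbitrary random censoring using Wavelets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk bounds for density estimators based on right-censored data are usually proved on a bounded interval where the probability of remaining uncensored is bounded away from zero. Censoring then changes only the constants. Schnaidt Grez and Vidakovic (2017) gave a bound of this kind, $C_12^J/N+C_22^{-2sJ}$, for a linear wavelet estimator.

\medskip

We remove the conditions on the support, on the censoring distribution and on the smoothness. For every square-integrable lifetime density on $[0,\infty)$ and every censoring distribution, the $\Lt$ risk is governed by an effective sample size, given by $1/\Ne=\int\min\{S,1/(N\Gb)\}\,dF$. Here $F$ is the lifetime distribution, and $S$ and $\Gb$ are the survival functions of the lifetime and the censoring time. One data-driven estimator has risk at most a constant times $\inf_h\{\omega(f,h)^2+1/(h\Ne)\}$, where $\omega$ is the modulus of smoothness. A matching local minimax lower bound holds at every density, every censoring distribution and every sample size, with constants that depend on none of them.

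\medskip

For Sobolev densities the optimal rate is therefore $\Ne^{-2s/(2s+1)}$. It is attained with no logarithmic loss and with no knowledge of the smoothness, the tail or the censoring. Under proportional hazards with censored fraction $p$, the effective sample size has order $N$, $N/\log N$ or $N^{2(1-p)}$ according as $p$ is below, at or above one half.
\end{abstract}

\section{Introduction}

In a follow-up study, late failures are the hardest to observe, because few subjects are still under observation when they occur. The Kaplan--Meier estimator compensates by giving these failures large weights. The theory of density estimation usually avoids the large weights by stopping at a fixed time at which a positive fraction of the sample is still at risk. This leaves open how well the whole density can be estimated, even when the lifetime and the censoring time are both exponential.

\medskip

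Let the lifetimes $X_1,\dots,X_N$ be i.i.d.\ with density $f$ on $[0,\infty)$, distribution function $F$ and survival function $S=1-F$. Independently of them, let the censoring times $T_1,\dots,T_N$ be i.i.d.\ with distribution $G$ on $[0,\infty]$, and put $\Gb(t)=\Pb(T_1\ge t)$. The data are $Y_i=\min(X_i,T_i)$ and $\delta_i=\one\{X_i\le T_i\}$.

\medskip

Our starting point is the main result of Schnaidt Grez and Vidakovic \cite[Propositions 1 and 2]{SV}. They take $f\in W_2^s([0,1])$ and assume $1-G(y)\ge C_Te^{-\alpha y}$ on $[0,1)$. When $G$ is unknown, they assume a bound of the same form for its Kaplan--Meier estimate. For a linear wavelet estimator at level $J$ they state
\begin{equation}\label{eq:source}
\E\|\hat f_J-f\|^2\le C_1\frac{2^J}{N}+C_22^{-2sJ},
\end{equation}
which gives the rate $N^{-2s/(2s+1)}$ when $J$ is chosen using $s$.

\medskip

In this paper we determine what replaces (\ref{eq:source}) when these assumptions are dropped. With the convention $1/0=\infty$, define
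\begin{equation}\label{eq:D}
D_N=\frac1{\Ne}=\int\min\Big\{S(t),\frac1{N\Gb(t)}\Big\}\,dF(t),
\qquad
\rho_N(f,G)=\inf_{h>0}\Big\{\omega(f,h)^2+\frac{D_N}{h}\Big\},
\end{equation}
where $\omega$ is the $\Lt$ modulus of smoothness of a fixed order $m$. Proposition 1 shows that the stochastic term of the risk is always at most $C2^J/\Ne$. Proposition 2 gives a data-driven level with risk at most $C\rho_N(f,G)$. Proposition 3 shows that no estimator does better, apart from a constant, on a neighborhood of any $f$, even if $G$ is known.

\medskip

Besides independence, the only assumption is $f\in\Lt$, which is needed for the loss to be finite. The density may be unbounded and may have any support. The distribution $G$ may have atoms, may end before $F$ does, and may change with $N$.

\subsection{Overview of earlier and related work}

Antoniadis, Gr\'egoire and Nason (1999) \cite{AGN} estimated densities and hazard rates from censored data by wavelet smoothing of binned counts. Li (2003, 2007) \cite{Li03,Li07} studied thresholded estimators and their rates over Besov classes. His target is the density restricted to times below a fixed point, which lies before the end of the support of $Y$.

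\medskip

Efromovich (2001) \cite{Ef01} found how censoring changes the sharp asymptotic constant in the regime where it does not change the rate. Brunel and Comte (2005) \cite{BC} constructed adaptive penalized projection estimators on a compact interval. Efromovich and Fuksman (2024) \cite{EF} treat estimation over an unknown support. We know that paper only in outline; to our knowledge it also concerns the classical rate. More recently, Conanec, Lacour and Pham Ngoc (2025) \cite{CLP} obtained adaptive minimax rates for censored circular data, assuming that the probability of observation is bounded below.

\medskip

Slower rates are known in neighboring problems. Antoniadis, Pensky and Sapatinas (2014) \cite{APS} derived them for regression on an interval when a known design density has zeros of polynomial or exponential order. Chen and Lo (1997) \cite{CL} studied the rate of the Kaplan--Meier estimator itself under heavy censoring. We know of no earlier result that gives the order of the density estimation risk for arbitrary $F$ and $G$.

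\medskip

For Kaplan--Meier integrals, Stute (1995) \cite{St} proved a central limit theorem under moment conditions. Goldberg (2019) \cite{Go} proved finite-sample inequalities when a positive fraction of subjects reaches the end of the study. Our Lemma 1 is a second moment bound with neither restriction. Its proof uses the martingale representation of Gill \cite{Gi} and Akritas \cite{Ak}, an identity of Efron and Johnstone \cite{EJ}, and a conditional form of an inequality of Mauro \cite{Ma}.

\medskip

Several other ideas are borrowed. The reciprocal of a sum of squared weights is Kish's effective sample size \cite{Ki}. Our selection rule is a penalized relative of least squares cross-validation \cite{Ru}. Finite-sample local minimax benchmarks were advocated by Cai and Low \cite{CaL}. Sparse bumps in the tail appear in the lower bounds of Juditsky and Lambert-Lacroix \cite{JL} for uncensored data.

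\subsection{About Wavelets on the half-line}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\Lt[0,\infty)$. Fix an integer $m\ge1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend at most on $m$.

\medskip

We use the multiresolution analysis of Alpert's multiwavelets \cite{Al}. For $J\in\mathbb Z$, let $V_J$ consist of the functions in $\Lt[0,\infty)$ that are polynomials of degree less than $m$ on each cell $[k2^{-J},(k+1)2^{-J})$, $k\ge0$. These spaces are nested. The normalized Legendre polynomials on the cells form an orthonormal basis $\{\phi_{Jkl}\}$ of $V_J$. The orthogonal projection $P_J$ onto $V_J$ has kernel $K_J(x,y)=\sum_{k,l}\phi_{Jkl}(x)\phi_{Jkl}(y)$, and
\begin{equation}\label{eq:kernel}
K_J(x,x)\le m^22^J,\qquad \|g\|_\infty\le m2^{J/2}\|g\|\quad(g\in V_J).
\end{equation}
We also allow $J=-\infty$, with $V_{-\infty}=\{0\}$ and $2^{-\infty}=0$. The approximation error is $b_J=\|f-P_Jf\|$.

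\medskip

Let $\Delta_uf(x)=f(x+u)-f(x)$ and $\omega(f,h)=\sup_{0<u\le h}\|\Delta_u^mf\|$. For $f\in\Lt$, this function of $h$ is continuous, nondecreasing and tends to $0$ at $0$. We use two standard inequalities \cite[Chapters 2 and 6]{DL}:
\begin{equation}\label{eq:jackson}
\omega(f,\lambda h)\le(1+\lambda)^m\omega(f,h)\quad(\lambda>0),\qquad b_J\le C\,\omega(f,2^{-J}).
\end{equation}
The second is Whitney's inequality in its averaged form, summed over the cells. For $0<s<m$ put
\[
|f|_s=\Big(2s\int_0^\infty u^{-2s-1}\omega(f,u)^2\,du\Big)^{1/2}.
\]
Then $\|f\|+|f|_s$ is an equivalent norm on the Sobolev space $W_2^s([0,\infty))$, and monotonicity gives $\omega(f,h)\le|f|_sh^s$.

\section{Survival Density Estimation under arbitrary right censoring}

\subsection{Problem statement and the effective sample size.}

We estimate a density $f\in\Lt[0,\infty)$ under the loss $\|\tilde f-f\|^2$. All densities below are square integrable. For a sample size $n$, define $D_n$ as in (\ref{eq:D}) and put
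\[
\varepsilon_n=\sup_{t\ge0}\min\Big\{S(t),\frac1{n\Gb(t)}\Big\},\qquad
v_n(t)=\min\Big\{\varepsilon_n,\frac1{n\Gb(t)}\Big\}.
\]
Informally, $\varepsilon_n$ is the lifetime mass that remains when the risk set runs out, and $v_n(t)$ is the typical Kaplan--Meier weight of a failure at time $t$. The function $v_n$ is positive and nondecreasing.

\medskip

We record three elementary facts. First, where $S>\varepsilon_n$ we have $1/(n\Gb)\le\varepsilon_n$. Where $S<\varepsilon_n$, monotonicity gives $1/(n\Gb)\ge\varepsilon_n$. Since $S(X_1)$ is uniform, it follows that $D_n=A+\varepsilon_n^2/2$ and $\int v_n\,dF=A+\varepsilon_n^2$, with $A=\int_{S>\varepsilon_n}dF/(n\Gb)$. Hence
\begin{equation}\label{eq:v}
D_n\le\int v_n\,dF\le2D_n,\qquad \varepsilon_n^2\le2D_n.
\end{equation}
Second, the definitions give, for $n\le N$,
\begin{equation}\label{eq:nN}
\frac1{2N}\le D_N\le D_n\le\frac NnD_N,\qquad v_n\le\frac Nn v_N.
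\end{equation}
Third, $D_N=\int_0^1\min\{u,1/(N\Gb(Q(u)))\}\,du$ with $Q(u)=\inf\{t:S(t)\le u\}$. Suppose that $f_0$ is another density, with survival function $S_0$ and corresponding function $Q_0$. If $S\le2S_0$, then $Q(u)\le Q_0(u/2)$, and a change of variable shows that
\begin{equation}\label{eq:compare}
S\le2S_0\quad\Longrightarrow\quad D_N(f,G)\le4D_N(f_0,G).
\end{equation}

\subsection{Construction of the estimator.}

\subsubsection{Estimator at a fixed level}

The Kaplan--Meier estimator is $\hat F=1-\hat S$, where
\[
\hat S(t)=\prod_{i:\,Y_i\le t,\ \delta_i=1}\Big(1-\frac1{\#\{j:Y_j\ge Y_i\}}\Big).
\]
Failure times are almost surely distinct. The mass $\hat S(\infty)$ is left unassigned. As in \cite{SV}, the wavelet coefficients are estimated by Kaplan--Meier integrals:
\[
\hat f_J=\sum_{k,l}\Big(\int\phi_{Jkl}\,d\hat F\Big)\phi_{Jkl}.
\]
The empirical counterpart of $D_N$ is the sum of the squared masses, including the unassigned one:
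\[
\hat D=\sum_t\hat F(\{t\})^2+\hat S(\infty)^2.
\]

\subsubsection{Data-driven choice of the level}

If $N<13$, put $\hat f=0$. Otherwise take thirteen disjoint blocks of $n=\lfloor N/13\rfloor$ observations and proceed as follows.
\begin{enumerate}[(i)]
\item Arrange twelve blocks in six pairs. For the $r$-th pair, mark the quantities computed from its two blocks by one and two primes. Let $\hat J_r$ be the smallest maximizer over $J\in\mathbb Z\cup\{-\infty\}$ of
\begin{equation}\label{eq:crit}
\langle\hat f_J',\hat f_J''\rangle-2^J(\hat D'+\hat D'').
\end{equation}
\item Put $\hat J=\min_{1\le r\le6}\hat J_r$.
\item Let $\hat f$ be the estimator $\hat f_{\hat J}$ computed from the thirteenth block.
\end{enumerate}
The maximizer exists almost surely. As $J\to-\infty$, the criterion tends to $0$ by (\ref{eq:kernel}), and this is its value at $-\infty$. For large $J$, no cell contains failures from both blocks, so the criterion tends to $-\infty$. The order $m$ is the only input other than the data.

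\subsection{Statistical properties of the estimator at a fixed level.}

\subsubsection*{Proposition 1}
{\it For every density $f\in\Lt[0,\infty)$, every $G$, every $N\ge1$ and every $J$,
\begin{equation}\label{eq:p1}
\E\|\hat f_J-f\|^2\le b_J^2+C\,\frac{2^J}{\Ne}.
\end{equation}}
The proof is in Appendix \ref{app:p1}.

\subsubsection*{Remarks}
\begin{enumerate}[(i)]
\item Let $f\in W_2^s([0,1])$ for an integer $s\le m$, extended by zero. For $J\ge0$ the point $1$ is a cell boundary, so $b_J\le C2^{-sJ}\|f^{(s)}\|_{\Lt[0,1]}$. Also $D_N\le N^{-1}\int dF/\Gb$. Thus (\ref{eq:source}) holds for unknown $G$ whenever $\int dF/\Gb<\infty$, with no condition on the estimate of $G$.
\item The proof uses only orthonormality and a bound $K_J(x,x)\le C2^J$. It therefore also applies to the periodized wavelets of \cite{SV}.
\end{enumerate}

\subsection{Statistical properties of the data-driven estimator.}

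\subsubsection{$\Lt$ Risk Analysis.}

\subsubsection*{Proposition 2}
{\it For every density $f\in\Lt[0,\infty)$, every $G$ and every $N\ge1$,
\begin{equation}\label{eq:oracle}
\E\|\hat f-f\|^2\le C\inf_{J\in\mathbb Z}\big\{b_J^2+2^JD_N\big\}+C\Lambda_N,
\qquad \Lambda_N=\frac{\|fv_N\|^2}{D_N}.
\end{equation}
Both terms on the right are at most $C\rho_N(f,G)$, so that
\begin{equation}\label{eq:main}
\E\|\hat f-f\|^2\le C\inf_{h>0}\Big\{\omega(f,h)^2+\frac1{h\Ne}\Big\}.
\end{equation}
In particular, for all $0<s<m$,
\begin{equation}\label{eq:sob}
\E\|\hat f-f\|^2\le C\,|f|_s^{2/(2s+1)}\,\Ne^{-2s/(2s+1)}.
\end{equation}}
The proof is in Appendix \ref{app:p2}.

\subsubsection*{Remarks}
\begin{enumerate}[(i)]
\item In the setting of \cite{SV}, $\Gb\ge\gamma_0$ on $[0,1)$ for some $\gamma_0>0$, and so $\Lambda_N\le2\|f\|^2/(\gamma_0^2N)$. Then (\ref{eq:oracle}) gives the rate $N^{-2s/(2s+1)}$ on balls of $W_2^s([0,1])$ without knowledge of the integer $s\le m$. This includes densities that jump to zero at $1$.
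\item Projecting $\hat f$ onto the closed convex set $\{g\in\Lt:g\ge0,\ \int g\le1\}$ removes negative values and cannot increase the loss.
\end{enumerate}

\subsubsection{Optimality at every density and every censoring distribution.}

For a density $f_0$ with survival function $S_0$, and for $0<\eta\le1$, let $\mathcal N_\eta(f_0)$ be the set of densities $f$ such that
\[
|S(t)-S_0(t)|\le\eta S_0(t)\ \text{ for all }t\ge0,\qquad
\omega(f-f_0,h)\le\eta\,\omega(f_0,h)\ \text{ for all }h>0.
\]
For small $\eta$, these densities have nearly the same tail and the same smoothness as $f_0$. The infima below run over all estimators, including those that use $f_0$ and $G$.

\subsubsection*{Proposition 3}
{\it Let $f_0\in\Lt[0,\infty)$ be any density, let $G$ be any censoring distribution, and let $N\ge1$.
\begin{enumerate}[(a)]
\item For $0<\eta\le1$,
\[
c\,\eta^2\rho_N(f_0,G)\le\inf_{\tilde f}\sup_{f\in\mathcal N_\eta(f_0)}\E\|\tilde f-f\|^2
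\le\sup_{f\in\mathcal N_\eta(f_0)}\E\|\hat f-f\|^2\le C\rho_N(f_0,G).
\]
\item Suppose that $|f_0|_s\le L<\infty$ for some $0<s<m$. Let $\mathcal F$ be the set of densities with $|f|_s\le2L$ and $S\le2S_0$. Then
\[
\inf_{\tilde f}\sup_{f\in\mathcal F}\E\|\tilde f-f\|^2\asymp\sup_{f\in\mathcal F}\E\|\hat f-f\|^2
\asymp L^{2/(2s+1)}D_N(f_0,G)^{2s/(2s+1)},
\]
with constants that depend only on $s$ and $m$.
\end{enumerate}}
The proof is in Appendix \ref{app:p3}.

\subsubsection*{Remarks}
In the first two remarks, $f_0$ and $G$ are fixed and $N\to\infty$.
\begin{enumerate}[(i)]
\item By monotone convergence, $ND_N\uparrow\int dF_0/\Gb$. Hence the minimax rate in (b) is $N^{-2s/(2s+1)}$ if and only if $\int dF_0/\Gb<\infty$.
\item By dominated convergence, $D_N\to\int_{\Gb=0}S_0\,dF_0$. Hence $\hat f$ is mean square consistent at every square-integrable $f_0$ for which $\Gb>0$ holds $F_0$-almost everywhere. If this condition fails, the lower bound in (a) stays away from zero.
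\item The paper \cite{SV} also states the rate $N^{-s}\log^sN$, for $s\ge2$ and $2^J\asymp N/\log N$. This does not follow from (\ref{eq:source}), whose first term is then of order $1/\log N$. It cannot hold uniformly on Sobolev balls either, as part (b) shows for a smooth $f_0$ supported in $[0,1]$. For this reason we take (\ref{eq:source}) as the result to be improved.
\end{enumerate}

\section{Examples}

The densities below have $|f_0|_s<\infty$ for all $0<s<m$. By Proposition 3(b), the minimax rate over the associated class is $\Ne^{-2s/(2s+1)}$.

\begin{enumerate}
\item \textbf{Proportional hazards.} Let $f_0$ be any such density and let $\Gb=S_0^\beta$ with $\beta>0$. The censored fraction is $p=\beta/(1+\beta)$. Here $D_N=\int_0^1\min\{u,u^{-\beta}/N\}\,du$, so
\[
\Ne\sim
\begin{cases}
(1-\beta)N,&p<1/2,\\
2N/\log N,&p=1/2,\\
\dfrac{2(\beta-1)}{\beta+1}\,N^{2(1-p)},&p>1/2.
\end{cases}
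\]
This covers exponential lifetimes with exponential censoring. On the half-line, an exponential lower bound for $\Gb$ is therefore not enough for the classical rate.
\item \textbf{Increasing censoring hazard.} If $S_0(t)=e^{-t}$ and $\Gb(t)=e^{-t^2}$, then $\Ne\asymp e^{2\sqrt{\log N}}$.
\item \textbf{Heavy-tailed lifetimes.} If $S_0(t)=(1+t)^{-a}$ with $a>0$ and $\Gb(t)=e^{-t}$, then $\Ne\asymp(\log N)^{2a}$.
\end{enumerate}
In the last two cases $D_N\asymp S_0(t^*)^2$, where $t^*$ solves $NS_0(t^*)\Gb(t^*)=1$.

\section{Conclusions and Discussion.}

Up to constants, independent right censoring affects the local minimax $\Lt$ risk only through the number $\Ne$. A linear wavelet estimator attains this risk when its level is selected with the sum of squared Kaplan--Meier weights as a penalty. Not knowing the censoring distribution, the tail or the smoothness costs only a constant factor.

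\medskip

The results have limits. They give the order of the risk, and they do not recover the sharp constant that is known under light censoring \cite{Ef01}. The thirteen blocks were chosen to keep the proof short, and we have not studied the procedure numerically. Finally, Proposition 3 measures smoothness on the whole half-line. It does not determine the minimax rate under heavy censoring when the density is known to jump to zero at a known endpoint.

\begin{thebibliography}{99}
\bibitem{SV} G.~A. Schnaidt Grez and B.~Vidakovic. An empirical approach to survival density estimation for randomly-censored data using wavelets. arXiv:1709.09298, 2017.
\bibitem{AGN} A.~Antoniadis, G.~Gr\'egoire and G.~Nason. Density and hazard rate estimation for right-censored data by using wavelet methods. {\em J. Roy. Statist. Soc. B}, 61:63--84, 1999.
\bibitem{Li03} L.~Li. Non-linear wavelet-based density estimators under random censorship. {\em J. Statist. Plann. Inference}, 117:35--58, 2003.
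\bibitem{Li07} L.~Li. On the minimax optimality of wavelet estimators with censored data. {\em J. Statist. Plann. Inference}, 137:1138--1150, 2007.
\bibitem{Ef01} S.~Efromovich. Density estimation under random censorship and order restrictions: from asymptotic to small samples. {\em J. Amer. Statist. Assoc.}, 96:667--684, 2001.
\bibitem{BC} E.~Brunel and F.~Comte. Penalized contrast estimation of density and hazard rate with censored data. {\em Sankhy\=a}, 67:441--475, 2005.
\bibitem{EF} S.~Efromovich and L.~Fuksman. Nonparametric density estimation over its unknown support for right censored data. {\em Statist. Probab. Lett.}, 2024.
\bibitem{CLP} N.~Conanec, C.~Lacour and T.~M. Pham Ngoc. Nonparametric optimal density estimation for censored circular data. arXiv:2512.07380, 2025.
\bibitem{APS} A.~Antoniadis, M.~Pensky and T.~Sapatinas. Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. {\em ESAIM Probab. Stat.}, 18:1--41, 2014.
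\bibitem{CL} K.~Chen and S.-H. Lo. On the rate of uniform convergence of the product-limit estimator: strong and weak laws. {\em Ann. Statist.}, 25:1050--1087, 1997.
\bibitem{St} W.~Stute. The central limit theorem under random censorship. {\em Ann. Statist.}, 23:422--439, 1995.
\bibitem{Go} Y.~Goldberg. Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991, 2019.
\bibitem{Gi} R.~D. Gill. {\em Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124, Amsterdam, 1980.
\bibitem{Ak} M.~G. Akritas. The central limit theorem under censoring. {\em Bernoulli}, 6:1109--1120, 2000.
\bibitem{EJ} B.~Efron and I.~M. Johnstone. Fisher's information in terms of the hazard rate. {\em Ann. Statist.}, 18:38--62, 1990.
\bibitem{Ma} D.~Mauro. A combinatoric approach to the Kaplan--Meier estimator. {\em Ann. Statist.}, 13:142--149, 1985.
\bibitem{Ki} L.~Kish. {\em Survey Sampling}. Wiley, 1965.
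\bibitem{Ru} M.~Rudemo. Empirical choice of histograms and kernel density estimators. {\em Scand. J. Statist.}, 9:65--78, 1982.
\bibitem{CaL} T.~T. Cai and M.~G. Low. A framework for estimation of convex functions. {\em Statist. Sinica}, 25:423--456, 2015.
\bibitem{JL} A.~Juditsky and S.~Lambert-Lacroix. On minimax density estimation on $\mathbb R$. {\em Bernoulli}, 10:187--220, 2004.
\bibitem{Al} B.~K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. {\em SIAM J. Math. Anal.}, 24:246--262, 1993.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. {\em Constructive Approximation}. Springer, 1993.
\bibitem{Ts} A.~B. Tsybakov. {\em Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix

\section{Two bounds for the Kaplan--Meier measure.}

Here $\hat F$ and $\hat D$ are computed from $n\ge1$ observations. We write $D,v,\varepsilon$ for $D_n,v_n,\varepsilon_n$. The constants in this appendix are absolute.

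\subsubsection*{Lemma 1}
{\it For every bounded measurable $g$,
\[
\E\Big(\int g\,d(\hat F-F)\Big)^2\le C\int g^2v\,dF.
\]}

\subsubsection*{Lemma 2}
{\it We have $\E\hat D\le CD$, and $\Pb(\hat D<\lambda D)\le C\lambda^{1/4}$ for $0<\lambda\le1$.}

\subsection*{Reduction to continuous censoring}

Replace $T_i$ by $T_i+\sigma E_i$, where the $E_i$ are independent standard exponential variables. The estimator $\hat F$ depends on the censoring times only through the indicators $\one\{T_i\ge X_j\}$. For each outcome, these are unchanged once $\sigma$ is small enough.

As $\sigma\downarrow0$, the new censoring survival function decreases pointwise to $\Gb$. So the new $v$ is at most the old one, and the new $D$ converges to the old one. The expectation bounds pass to the limit by bounded convergence, and the probability bound by Fatou's lemma.

We may therefore assume that $\Gb$ is positive and has a bounded hazard rate $\gamma$. Choose $t^*$ with $nS(t^*)\Gb(t^*)=1$. Then $\varepsilon=S(t^*)=1/(n\Gb(t^*))$. Moreover $v=1/(n\Gb)$ on $[0,t^*]$, and $v=\varepsilon$ afterwards.

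\subsection*{Bounds for the weights}

Let $\tau=\max_iY_i$ and $R(t)=\#\{i:Y_i>t\}$. Put $W(t)=\hat S(t)/R(t)$ for $t<\tau$, and $W(t)=W(\tau-)$ for $t\ge\tau$. Failures occur with intensity $R(t-)f(t)/S(t)$, and censorings with intensity $R(t-)\gamma(t)$.

We have $W(0)=1/n$. A failure leaves $W$ unchanged and receives the mass $W$ under $\hat F$. A censoring with $R(t-)=r\ge2$ multiplies $W$ by $r/(r-1)$. The final value $W(\tau)$ is either the last jump of $\hat F$ or the unassigned mass. In particular $\hat S\le W\,(R\vee1)$.

\medskip

Put $\kappa(r)=r^4/\{(r+1)(r+2)(r+3)(r+4)\}$ for $r\ge1$, and $\kappa(0)=\kappa(1)=1/120$. Consider the bounded process $\Gb^4W^4\kappa(R)$. Between jumps it decays at rate $4\gamma$. A failure does not increase it, because $\kappa$ is nondecreasing. A censoring with $R(t-)=r$ multiplies it by at most $1+4/r$ and occurs at rate $r\gamma$. The process is thus a supermartingale, and
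\[
\E W(t)^4\le\frac{120}{(n\Gb(t))^4}.
\]
For $t\le t^*$, the variable $R(t)$ is binomial with mean $nS(t)\Gb(t)\ge1$. Hence $\E(R(t)\vee1)^4\le C(nS(t)\Gb(t))^4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:weights}
\E\big[W(t)^2(R(t)\vee1)\big]\le CS(t)v(t)\quad(t\le t^*),\qquad \E\hat S(t^*)^2\le C\varepsilon^2.
\end{equation}

Next consider $\one\{R\ge1\}/(n\Gb W)$. It starts at $1$ and grows at rate $\gamma$ between jumps. A censoring with $R(t-)=r$ multiplies it by $1-1/r$, and a failure does not increase it. It is thus a nonnegative supermartingale. As in \cite{Gi}, the maximal inequality gives
\begin{equation}\label{eq:ville}
\Pb(Z>z)\le\frac1z\quad(z>0),\qquad Z=\sup_{t\le\tau}\frac1{n\Gb(t)W(t)}.
\end{equation}
The endpoint $\tau$ may be included because $W(\tau)=W(\tau-)$.

\subsection*{Proof of Lemma 1}

Put $\bar g(t)=S(t)^{-1}\int_t^\infty g\,dF$, with $\bar g=0$ where $S=0$. Where $S>0$, we have $\bar g'=(f/S)(\bar g-g)$ almost everywhere. Let $M$ be the compensated counting process of the observed failures. The product rule gives, for $t\le\tau$,
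\begin{equation}\label{eq:mart}
\int_0^tg\,d\hat F+\hat S(t)\bar g(t)=\int g\,dF+\int_0^t\big(g(u)-\bar g(u)\big)W(u-)\,dM(u).
\end{equation}
Stopped at $\tau$, this is a bounded martingale. It suffices to treat separately the functions that vanish after $t^*$ and those that vanish up to $t^*$.

\medskip

{\it Case 1: $g=0$ on $(t^*,\infty)$.} Then $\bar g$ also vanishes there. By (\ref{eq:mart}), the error $\int g\,d(\hat F-F)$ equals the stochastic integral at $\tau$ minus $\hat S(\infty)\bar g(\tau)$. By (\ref{eq:weights}), the stochastic integral has second moment
\[
\int_0^{t^*}(g-\bar g)^2\,\E[W^2R]\,\frac{dF}S\le C\int(g-\bar g)^2v\,dF.
\]
Since $(S\bar g^2)'=f\{(g-\bar g)^2-g^2\}$, for every $t$ we have
\[
\int_t^\infty(g-\bar g)^2dF=\int_t^\infty g^2dF-S(t)\bar g(t)^2\le\int_t^\infty g^2dF.
\]
The sets $\{v>y\}$ are half-lines. Integrating over $y$ gives $\int(g-\bar g)^2v\,dF\le\int g^2v\,dF$.

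For the remaining term, note that $\hat S(\infty)\le W(t)$ and $S(\tau)\ge S(t)$ for $t>\tau$. Jensen's inequality yields
\[
\hat S(\infty)^2\bar g(\tau)^2\le\frac{\hat S(\infty)^2}{S(\tau)}\int_\tau^\infty g^2dF\le\int_0^{t^*}g^2W^2\,\frac{dF}S.
\]
By (\ref{eq:weights}), the expectation is at most $C\int g^2v\,dF$.

\medskip

{\it Case 2: $g=0$ on $[0,t^*]$.} By Cauchy--Schwarz,
\[
\Big(\int g\,dF\Big)^2\le\varepsilon\int g^2dF,\qquad\Big(\int g\,d\hat F\Big)^2\le\hat S(t^*)\int g^2d\hat F.
\]
Apply the martingale property of (\ref{eq:mart}) with $g^2$ in place of $g$. On $\{\tau>t^*\}$, it shows that the conditional expectation of $\int g^2d\hat F$, given the history up to $t^*$, is at most $\hat S(t^*)\varepsilon^{-1}\int g^2dF$. On $\{\tau\le t^*\}$ the integral is zero. Therefore
\[
\E\Big(\int g\,d\hat F\Big)^2\le\frac{\E\hat S(t^*)^2}{\varepsilon}\int g^2dF\le C\varepsilon\int g^2dF=C\int g^2v\,dF.
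\]
This completes the proof. \qed

\subsection*{Proof of Lemma 2}

The masses after $t^*$ and the unassigned mass add up to $\hat S(t^*)$. Hence $\hat D\le\int_0^{t^*}W\,d\hat F+\hat S(t^*)^2$. By (\ref{eq:weights}) and (\ref{eq:v}),
\[
\E\hat D\le\int_0^{t^*}\E[W^2R]\,\frac{dF}S+C\varepsilon^2\le CD.
\]
For the lower tail we distinguish two cases.

\medskip

{\it Case 1: $\varepsilon^2\le\lambda^{1/4}D$.} Since $W\ge v/Z$ on $[0,\tau]$, we have $\hat D\ge Z^{-1}\int v\,d\hat F$. Lemma 1 with $g=v$, together with (\ref{eq:v}), gives
\[
\Pb\Big(\int v\,d\hat F<\frac D2\Big)\le\frac C{D^2}\int v^3dF\le\frac{C\varepsilon^2}D\le C\lambda^{1/4}.
\]
Outside this event, $\hat D<\lambda D$ forces $Z>1/(2\lambda)$. By (\ref{eq:ville}), that has probability at most $2\lambda$.

\medskip

{\it Case 2: $\varepsilon^2>\lambda^{1/4}D$.} Put $B=\max\{1,nS(\tau)\Gb(\tau)\}$. The variable $S(\tau)\Gb(\tau)$ is the minimum of $n$ independent uniform variables, so $\Pb(B>x)\le e^{-x}$ for $x\ge1$.

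We have $1/(n\Gb(\tau))\ge\varepsilon/B$. For $\tau\ge t^*$ this follows from monotonicity. For $\tau<t^*$, the left side is at least $S(\tau)/B$ and $S(\tau)\ge\varepsilon$. Consequently
\[
\hat D\ge W(\tau)^2\ge\frac{\varepsilon^2}{(ZB)^2}.
\]
Thus $\hat D<\lambda D$ forces $ZB>\lambda^{-3/8}$, and so $Z>\lambda^{-1/4}$ or $B>\lambda^{-1/8}$. The probability of this is at most $\lambda^{1/4}+\exp(-\lambda^{-1/8})\le C\lambda^{1/4}$. \qed

\section{Proof of Proposition 1}\label{app:p1}

Put $\xi_J=\hat f_J-P_Jf\in V_J$. Then $\|\hat f_J-f\|^2=b_J^2+\|\xi_J\|^2$, and
\begin{equation}\label{eq:xi}
\langle g,\xi_J\rangle=\int g\,d(\hat F-F)\qquad(g\in V_J).
\end{equation}
Apply Lemma 1 to each basis function and sum. By (\ref{eq:kernel}) and (\ref{eq:v}),
\begin{equation}\label{eq:var}
\E\|\xi_J\|^2\le C\int K_J(t,t)\,v_N(t)\,dF(t)\le C2^JD_N.
\end{equation}
This proves (\ref{eq:p1}). \qed

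\section{Proof of Proposition 2}\label{app:p2}

By (\ref{eq:kernel}), $\|P_Jf\|^2\le m^22^J$. If $N<13$, then $D_N\ge1/24$, so $\|f\|^2\le b_J^2+C2^JD_N$ and (\ref{eq:oracle}) holds.

Now let $N\ge13$, so that $N/n\le25$. Write $D=D_n$ and $q=fv_n$. Fix $J_1\in\mathbb Z$, and let $J_0$ be the least integer such that
\[
\rho:=2^{J_0}D\ \ge\ b_{J_1}^2+2^{J_1}D+\|q\|^2/D.
\]
Then $J_0\ge J_1$, and so
\begin{equation}\label{eq:rho}
b_{J_0}^2\le\rho,\qquad\|q\|^2\le\rho D.
\end{equation}
By minimality of $J_0$ and (\ref{eq:nN}), $\rho\le C(b_{J_1}^2+2^{J_1}D_N+\Lambda_N)$. The thirteenth block is independent of $\hat J$, so Proposition 1 gives
\[
\E\|\hat f-f\|^2\le\E b_{\hat J}^2+CD\,\E2^{\hat J}.
\]
For (\ref{eq:oracle}) it suffices to show that $\E b_{\hat J}^2\le C\rho$ and $\E2^{\hat J}\le C2^{J_0}$. Throughout we use $P_J\hat f_{J'}=\hat f_J$ for $J\le J'$, which holds because the spaces are nested.

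\subsubsection*{Bound for $\E b_{\hat J}^2$}

Consider the $r$-th pair, and put $z=\|\xi'_{J_0}\|+\|\xi''_{J_0}\|$. Suppose that $\hat J_r=J<J_0$. Let $\Pi=P_{J_0}-P_J$, which is an orthogonal projection, and let $a=\|\Pi f\|$. Comparing (\ref{eq:crit}) at $J$ and at $J_0$ gives
\[
2^{J_0}(\hat D'+\hat D'')\ge\langle\Pi\hat f'_{J_0},\Pi\hat f''_{J_0}\rangle\ge a^2-az-\frac{z^2}4\ge\frac{a^2}2-z^2.
\]
Since $b_J^2=b_{J_0}^2+a^2$, we obtain
\[
b_{\hat J_r}^2\le b_{J_0}^2+2z^2+2^{J_0+1}(\hat D'+\hat D'').
\]
This also holds when $\hat J_r\ge J_0$, because $b_J$ is nonincreasing. By (\ref{eq:var}) for sample size $n$, Lemma 2 and (\ref{eq:rho}), the right side has expectation at most $C\rho$. Finally, $b_{\hat J}^2\le\sum_{r=1}^6b_{\hat J_r}^2$.

\subsubsection*{Bound for $\E2^{\hat J}$}

Let $J=J_0+j$ with $j\ge1$. Put $\Pi=P_J-P_{J_0}$ and $g=\Pi f$, so that $\|g\|^2\le b_{J_0}^2\le\rho$. For the $r$-th pair define
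\[
A_j=\langle\Pi\hat f'_J,\Pi\hat f''_J\rangle=\|g\|^2+\langle g,\xi'_J\rangle+\langle g,\xi''_J\rangle+\langle\Pi\xi'_J,\xi''_J\rangle.
\]
By (\ref{eq:xi}), Lemma 1, (\ref{eq:kernel}) and (\ref{eq:rho}),
\[
\E\langle g,\xi'_J\rangle^2\le C\int g^2q\le C\|g\|_\infty\|g\|\,\|q\|\le C2^{J/2}\rho\sqrt{\rho D}=C2^{j/2}\rho^2.
\]
The same bound holds for $\xi''_J$.

For the last term of $A_j$, let $K=K_J-K_{J_0}$ be the kernel of $\Pi$. It is bounded and symmetric, and $\int K(x,y)^2dy=K(x,x)\le m^22^J$. Also $\Pi\xi'_J(x)=\int K(x,y)\,d(\hat F'-F)(y)$. Apply Lemma 1 to the second block conditionally on the first, and then to the first block for each $x$. This gives
\[
\E\langle\Pi\xi'_J,\xi''_J\rangle^2\le C\int\E\big(\Pi\xi'_J(x)\big)^2q(x)\,dx\le C\iint K(x,y)^2q(x)q(y)\,dx\,dy.
\]
Since $2q(x)q(y)\le q(x)^2+q(y)^2$, the right side is at most $C2^J\|q\|^2\le C2^j\rho^2$. Altogether,
\[
\E A_j^2\le C2^j\rho^2.
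\]

If $\hat J_r=J_0+j$, then comparing (\ref{eq:crit}) at $J$ and at $J_0$ gives $A_j\ge2^{j-1}\rho\,(\hat D'+\hat D'')/D$. Let $i\ge1$ and $0<\lambda\le1$. By the independence of the two blocks, Lemma 2 and Markov's inequality,
\[
\Pb(\hat J_r\ge J_0+i)\le\Pb(\hat D'<\lambda D)^2+\sum_{j\ge i}\Pb(A_j\ge2^{j-1}\lambda\rho)\le C\big(\lambda^{1/2}+\lambda^{-2}2^{-i}\big).
\]
With $\lambda=2^{-2i/5}$, this is at most $C2^{-i/5}$. The six pairs are independent, so $\Pb(\hat J\ge J_0+i)\le C2^{-6i/5}$. Hence
\[
\E2^{\hat J-J_0}\le1+C\sum_{i\ge1}2^{-i/5}\le C,
\]
and (\ref{eq:oracle}) follows.

\subsubsection*{Bound for $\Lambda_N$}

We need an inequality of Nash type for the tail of a density.

\subsubsection*{Lemma 3}
{\it For every density $f\in\Lt[0,\infty)$, every $t\ge0$ and every $h>0$,
\[
\|f\one_{(t,\infty)}\|\le\omega(f,h)+2^mS(t)h^{-1/2}.
\]}
{\it Proof.} Expanding the $m$-th difference gives $f(x)\le|\Delta_u^mf(x)|+\sum_{j=1}^m\binom mjf(x+ju)$. Average this over $u\in(0,h)$ and take the norm in $\Lt(t,\infty)$. The first term contributes at most $\omega(f,h)$. On $(t,\infty)$, each function $x\mapsto h^{-1}\int_0^hf(x+ju)\,du$ is bounded by $S(t)/h$ and has integral at most $S(t)$. Its norm is therefore at most $S(t)h^{-1/2}$. \qed

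\medskip

For $0<y<\varepsilon_N$, the set $\{v_N>y\}$ is a half-line. Let $\mu(y)$ be its mass under $F$. By (\ref{eq:v}), we have $y\mu(y)\le2D_N$ and $\int\mu(y)\,dy\le2D_N$. Lemma 3 gives, for every $h>0$,
\begin{align*}
\|fv_N\|^2=\int_0^{\varepsilon_N}2y\,\|f\one_{\{v_N>y\}}\|^2dy
&\le2\varepsilon_N^2\,\omega(f,h)^2+\frac{4^{m+1}}h\int_0^{\varepsilon_N}y\mu(y)^2dy\\
&\le4D_N\,\omega(f,h)^2+\frac{4^{m+2}D_N^2}h.
\end{align*}
Thus $\Lambda_N\le C\rho_N(f,G)$.

Given $h$, choose $J$ with $h/2<2^{-J}\le h$. By (\ref{eq:jackson}), $b_J^2+2^JD_N\le C\{\omega(f,h)^2+D_N/h\}$. This proves (\ref{eq:main}). For (\ref{eq:sob}), use $\omega(f,h)\le|f|_sh^s$ and take $h=(D_N/|f|_s^2)^{1/(2s+1)}$. \qed

\section{Proof of Proposition 3}\label{app:p3}

The upper bounds follow from Proposition 2 and (\ref{eq:compare}). In part (a) we also use that $\omega(f,h)\le2\omega(f_0,h)$ on $\mathcal N_\eta(f_0)$.

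For the lower bounds, let $D,v,\varepsilon$ be the quantities belonging to $f_0$, $G$ and $N$. Let $\ell>0$ be any number such that
\begin{equation}\label{eq:ell}
\omega(f_0,\ell)^2\le D/\ell,
\end{equation}
and put $h=2^{-2m-5}\ell$. We construct a finite family of densities near $f_0$ on which every estimator has maximal risk at least of order $D/\ell$. The value of $\ell$ is chosen at the end.

\subsubsection*{Discretization of $D$}

By Cauchy--Schwarz, Lemma 3 at scale $\ell$, and (\ref{eq:ell}), for all $t\ge0$,
\[
S_0(t)-S_0(t+2h)\le2^m\sqrt{2h/\ell}\,\big(\sqrt D+S_0(t)\big)=\tfrac14\big(\sqrt D+S_0(t)\big).
\]
Extend $v$ by zero to negative arguments. For $0<y<\varepsilon$, let $t_y\ge0$ be the left endpoint of the half-line $\{v>y\}$. By (\ref{eq:v}),
\[
\int v(t-2h)\,dF_0(t)=\int_0^\varepsilon S_0(t_y+2h)\,dy\ge\frac34\int v\,dF_0-\frac14\varepsilon\sqrt D\ge\frac{3-\sqrt2}4D\ge\frac38D.
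\]
For $k\ge0$ put
\[
I_k=(kh,(k+1)h],\qquad p_k=F_0(I_{k+1}),\qquad w_k=v(kh).
\]
The $w_k$ are positive and nondecreasing. They satisfy $w_k\le\varepsilon$ and $N\Gb(kh)w_k\le1$. On $I_{k+1}$ we have $v(t-2h)\le w_k\le v(t)$, and on $I_0$ we have $v(t-2h)=0$. Therefore $\frac38D\le\sum_kp_kw_k\le2D$.

Let $\mathcal K=\{k\ge0:S_0((k+1)h)\ge\sqrt D/8\}$, which is a finite initial segment. The indices outside $\mathcal K$ contribute at most $\varepsilon\sqrt D/8\le\sqrt2D/8$ to the sum. So
\begin{equation}\label{eq:sum}
\frac D6\le\sum_{k\in\mathcal K}p_kw_k\le2D.
\end{equation}
From now on, all sums run over $\mathcal K$.

\subsubsection*{Choice of the masses}

Call $k$ dense if $p_k\ge w_k$, and sparse otherwise. A dense cell will carry a bump of mass $\sqrt{p_kw_k}$. Among the sparse cells, a fraction of about $p_k/w_k$ will carry a bump of mass $w_k$. We select them by systematic sampling.

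Put $r_k=p_k/w_k$ for sparse $k$, and $r_k=0$ for dense $k$. Let $x_k=\sum_{j\ge k}r_j$ and $z_k=\lceil x_k\rceil-\lceil x_{k+1}\rceil$. Then $z_k\in\{0,1\}$, and $z_k=0$ for dense $k$. For any nonnegative nondecreasing sequence $(a_k)$, with $a_{-1}=0$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_ka_k(z_k-r_k)=\sum_k(a_k-a_{k-1})(\lceil x_k\rceil-x_k)\in\big[0,\max_ka_k\big].
\end{equation}
Define $\pi_k=\sqrt{p_kw_k}$ for dense $k$, and $\pi_k=z_kw_k$ for sparse $k$. From (\ref{eq:abel}) with $a_k=w_k^2$, and from (\ref{eq:sum}) and (\ref{eq:v}),
\begin{equation}\label{eq:pi2}
\frac D6\le\sum_k\pi_k^2\le2D+\varepsilon^2\le4D.
\end{equation}
For dense $j$ we have $\pi_j\le p_j$. So (\ref{eq:abel}) with $a_j=w_j\one\{j\ge k\}$ gives, for $k\in\mathcal K$,
\begin{equation}\label{eq:pi1}
\sum_{j\ge k}\pi_j\le\sum_{j\ge k}p_j+\varepsilon\le(1+8\sqrt2)\,S_0((k+1)h)\le13\,S_0((k+1)h).
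\end{equation}

\subsubsection*{The family of densities}

Fix an infinitely differentiable probability density $\psi$ with compact support in $(0,1/2)$. For $\theta\in\{0,1\}^{\mathcal K}$ put
\[
g_\theta(t)=\sum_k\frac{\pi_k}h\,\psi\Big(\frac th-k-\frac{\theta_k}2\Big),\qquad
f_*(t)=\frac1{2h}\int_0^{2h}f_0(t+u)\,du.
\]
Thus $\theta_k$ decides which half of $I_k$ carries the mass $\pi_k$. The background $f_*$ satisfies
\[
f_*\ge\frac{p_k}{2h}\ \text{ on }I_k,\qquad\int_t^\infty f_*\le S_0(t),\qquad\omega(f_*,u)\le\omega(f_0,u).
\]
By (\ref{eq:pi1}), $\int_t^\infty g_\theta\le13S_0(t)$ for all $t\ge0$. The total mass $\nu=\int(f_*+g_\theta)$ is therefore at most $14$, and it does not depend on $\theta$. For $0<a\le\min\{1/14,\,1/(8\|\psi\|^2)\}$, define the densities
\[
f_\theta=(1-a\nu)f_0+a(f_*+g_\theta).
\]
Their survival functions satisfy
\begin{equation}\label{eq:tail}
|S_\theta-S_0|\le14a\,S_0.
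\end{equation}
The bumps have disjoint supports. So (\ref{eq:pi2}) gives $\|g_\theta\|\le C\sqrt{D/h}$ and $\|g_\theta^{(m)}\|\le Ch^{-m}\sqrt{D/h}$. Since $\omega(g,u)\le\min\{2^m\|g\|,u^m\|g^{(m)}\|\}$, we obtain, for all $u>0$,
\begin{equation}\label{eq:smooth}
\omega(f_\theta-f_0,u)\le Ca\Big\{\omega(f_0,u)+\min(1,u/\ell)^m\sqrt{D/\ell}\Big\}.
\end{equation}

\subsubsection*{Bound for the risk on the family}

Let $\theta$ and $\theta'$ differ only in coordinate $k$. The two densities then agree outside $I_k$. If $k$ is sparse,
\[
\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big)^2\le\int|f_\theta-f_{\theta'}|\le2aw_k.
\]
If $k$ is dense, then $f_\theta+f_{\theta'}\ge ap_k/h$ on $I_k$, and
\[
\int\big(\sqrt{f_\theta}-\sqrt{f_{\theta'}}\big)^2\le\int_{I_k}\frac{(f_\theta-f_{\theta'})^2}{f_\theta+f_{\theta'}}\le\frac{2a\|\psi\|^2\pi_k^2}{p_k}=2a\|\psi\|^2w_k.
\]
As $\|\psi\|\ge1$, the second bound covers both cases.

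Revealing $T_i$ can only increase the Hellinger distance between the two laws of $(Y_i,\delta_i)$. Given a value $T_i<kh$, these laws coincide. Given any other value, their distance is at most that between $f_\theta$ and $f_{\theta'}$. The squared Hellinger distance between the two laws of the whole sample is therefore at most
\[
N\Gb(kh)\cdot2a\|\psi\|^2w_k\le2a\|\psi\|^2\le\tfrac14.
\]
Their total variation distance is then at most $1/2$.

We conclude by Assouad's argument \cite[Section 2.7]{Ts}. Put $d_k^2=\|f_\theta-f_{\theta'}\|^2=2a^2\|\psi\|^2\pi_k^2/h$. For any estimator $\tilde f$, the two losses on $I_k$ add up to at least $d_k^2/2$. The two risks on $I_k$ thus add up to at least $d_k^2/4$. Averaging over $\theta$, summing over $k$ and using (\ref{eq:pi2}),
\begin{equation}\label{eq:assouad}
\max_\theta\E_\theta\|\tilde f-f_\theta\|^2\ge\frac18\sum_kd_k^2\ge c\,a^2\frac D\ell.
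\end{equation}

\subsubsection*{Proof of (a)}

The function $\ell\mapsto\ell\,\omega(f_0,\ell)^2$ is continuous and tends to $0$ at $0$. It tends to infinity as $\ell\to\infty$, because Lemma 3 with $t=0$ gives $\omega(f_0,\ell)\ge\|f_0\|-2^m\ell^{-1/2}$. So we can choose $\ell$ with equality in (\ref{eq:ell}). Then $\rho_N(f_0,G)\le2D/\ell$.

By (\ref{eq:jackson}) and monotonicity,
\[
\min(1,u/\ell)^m\sqrt{D/\ell}=\min(1,u/\ell)^m\omega(f_0,\ell)\le2^m\omega(f_0,u).
\]
Take $a=c\eta$ with $c$ small. By (\ref{eq:tail}) and (\ref{eq:smooth}), every $f_\theta$ lies in $\mathcal N_\eta(f_0)$. Now (\ref{eq:assouad}) gives the lower bound.

\subsubsection*{Proof of (b)}

Take $\ell=(D/L^2)^{1/(2s+1)}$. Then $\omega(f_0,\ell)^2\le L^2\ell^{2s}=D/\ell$, so (\ref{eq:ell}) holds. Since $s<m$, inserting (\ref{eq:smooth}) in the definition of the seminorm gives
\[
|f_\theta-f_0|_s\le C_{s,m}\,a\,\big(|f_0|_s+\ell^{-s}\sqrt{D/\ell}\big)\le2C_{s,m}\,aL.
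\]
If $a$ is small enough, depending only on $s$ and $m$, this and (\ref{eq:tail}) show that every $f_\theta$ lies in $\mathcal F$. Finally, $D/\ell=L^{2/(2s+1)}D^{2s/(2s+1)}$, and (\ref{eq:assouad}) completes the proof. \qed

\end{document}
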